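# ROUNDING, GAPS, AND EFFICIENT SOLUTIONS IN RANDOM SINGLY-CONSTRAINED ALLOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

This paper takes up two matters raised by J. T. McGill.¹ He asked when an optimal integer allocation is a rounding of the continuous one, and he gave a sufficient condition for the case in which all units cost the same. He also showed by example that, when costs differ, the multiplier method of H. Everett² can miss the integer optimum. Both effects are measured here for problems with random data.

---

1. J. T. McGill, *Solution of Singly-Constrained Concave Allocation Problems*, IDA Research Paper P-619 (January 1970).
2. H. Everett, "Generalized Lagrange Multiplier Method for Solving Problems of Optimum Allocation of Resources," *Operations Research*, 11 (1963).

## ABSTRACT

A budget is to be divided among $n$ alternatives, each receiving a whole number of units between $0$ and $N$. Every return is a common concave function plus a random linear term, and every cost is a common convex function plus a random linear term. The random coefficients are independent and uniform on $[0,1]$. Two cases are treated: smooth strictly concave returns with $N\to\infty$ and $\ln N=o(n)$, and the zero-one knapsack problem.

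In the first case, for all but a vanishing fraction of the budgets in a nondegenerate range, rounding has a sharp threshold. With probability tending to one, the integer optimum is a rounding of the continuous optimum if $(\ln N)(\ln n)/n$ tends to a limit below $\pi^2\kappa/6$, and it is not if the limit is larger. Here $\kappa\in(0,1]$ is an explicit measure of the evenness of curvature. For the same proportion of budgets, and in both cases, the Lagrangian gap is determined with its leading constant.

In the zero-one case, the expected number of efficient (Pareto-optimal) solutions is shown to be asymptotic to $\pi^2n^2/(9\ln n)$.

## I. INTRODUCTION

An integer program is commonly approached through a relaxation. One may drop the integrality requirement and round the answer, or one may price the constraints and maximize a Lagrangian. Either way, the usefulness of the relaxation depends on how close it comes to the true solution.

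Two kinds of information on this point are available. The first holds for every instance of a class. It includes proximity bounds that grow with the coefficients,¹ and structural conditions, such as McGill's, under which rounding is exact.² The second concerns instances with random data. This paper supplies information of the second kind.

The problem is to

$$\text{maximize } F(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad G(x)=\sum_{i=1}^n g_i(x_i)\le m,\quad 0\le x_i\le N, \tag{1}$$

where

$$f_i(x)=v_ix+N\phi(x/N),\qquad g_i(x)=w_ix+N\psi(x/N), \tag{2}$$

and the $v_i,w_i$ are independent and uniform on $[0,1]$. The continuous optimum is denoted by $\bar x$, and the almost surely unique integer optimum by $x^*$. Throughout, $n\to\infty$, $M=nN$, $L=\ln M$, and one of the following assumptions holds.

**A1 (curved problem):** $\phi$ and $\psi$ are fixed, nondecreasing, twice continuously differentiable functions on $[0,1]$ with $\phi''<0\le\psi''$. Also $N\to\infty$ and $\ln N=o(n)$.

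**A2 (zero-one problem):** $N=1$ and $\phi=\psi=0$.

There are three main results. The first two concern a budget drawn at random from a range specified in Section II.

Theorem 8 shows that the Lagrangian gap is asymptotic to an explicit multiple of $L^2/M$, and that $x^*$ differs from Everett's solution in about $(6\ln2/\pi^2)L$ coordinates. Under A2, the order $(\ln n)^2/n$ of the gap is due to Lueker and to Goldberg and Marchetti-Spaccamela.³

Theorem 9 determines, under A1, the limiting value of $\max_i|x_i^*-\bar x_i|$. This gives the threshold for rounding.

Theorem 12 counts, under A2, the solutions that are optimal for some budget. Everett's method finds $n+1$ of them, while their expected number is asymptotic to $\pi^2n^2/(9\ln n)$. Beier and Vöcking gave the first polynomial bound on this expectation, and Beier, Röglin, and Vöcking improved it to $O(n^2)$.⁴ That order is attained when only the returns are random and the costs are suitably chosen. Theorem 12 shows that it is not attained when both are uniform. I know of no earlier determination of the order in this case, of the constants in Theorem 8, or of the rounding threshold.

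The proofs compare $x^*$ with a random allocation that has independent coordinates and entropy $L$. The comparison distribution is essentially the Fermi–Dirac distribution of statistical mechanics. Second moment and Fourier methods have been used before to fill a constraint precisely,⁵ and Lemma 11 is an exact form of the one-item-at-a-time argument of Beier, Röglin, and Vöcking.

Section II treats the continuous problem and Section III the integer problem. Section IV compares their solutions. Section V counts efficient solutions, and Section VI gives examples.

---

1. D. S. Hochbaum and J. G. Shanthikumar, "Convex Separable Optimization Is Not Much Harder than Linear Optimization," *Journal of the ACM*, 37 (1990).
2. See also R. Hübner and A. Schöbel, "When Is Rounding Allowed in Integer Nonlinear Optimization?" *European Journal of Operational Research*, 237 (2014). On translated objectives, see M. Schoot Uiterkamp, M. Gerards, and J. Hurink, arXiv:2008.11829.
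3. G. S. Lueker, "On the Average Difference Between the Solutions to Linear and Integer Knapsack Problems," in *Applied Probability–Computer Science: The Interface* (1982); A. V. Goldberg and A. Marchetti-Spaccamela, "On Finding the Exact Solution of a Zero-One Knapsack Problem," *STOC* (1984).
4. R. Beier and B. Vöcking, "Random Knapsack in Expected Polynomial Time," *Journal of Computer and System Sciences*, 69 (2004); R. Beier, H. Röglin, and B. Vöcking, "The Smoothed Number of Pareto Optimal Solutions in Bicriteria Integer Optimization," *IPCO* (2007). A survey is H. Röglin, arXiv:2010.11064.
5. Lueker, op. cit.; C. Borgs, J. Chayes, and B. Pittel, "Phase Transition and Finite-Size Scaling for the Integer Partitioning Problem," *Random Structures and Algorithms*, 19 (2001); S. Borst, D. Dadush, and D. Mikulincer, arXiv:2203.11863.

## II. CONTINUOUS PROBLEM

For a multiplier $\lambda>0$, put $\zeta_i=v_i-\lambda w_i$. The density $p_\lambda(\zeta)$ of $\zeta_i$ is the length of the interval

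$$\{w\in[0,1]:0\le\zeta+\lambda w\le1\}.$$

Given $\zeta_i$, the coefficient $w_i$ is uniform on this interval. The function $p_\lambda$ is at most $1$, has Lipschitz constant $1/\lambda$, and is positive exactly on $(-\lambda,1)$. Define

$$b_\lambda=\lambda\psi'-\phi',\qquad h_\lambda=b_\lambda',\qquad r(\lambda)=\int_0^1p_\lambda(b_\lambda(s))\,ds. \tag{3}$$

The derivative of $f_i-\lambda g_i$ at $x$ is then $\zeta_i-b_\lambda(x/N)$. Under A2, $r(\lambda)=\min(1,1/\lambda)$.

Fix a compact interval $J\subset(0,\infty)$ of positive length on which $r>0$. All estimates are uniform for $\lambda\in J$. The letters $c$ and $C$ denote positive constants, which may change from line to line and may depend on $\phi,\psi,J$ and other fixed parameters.

Let $y_i(\lambda)$ and $x_i^0(\lambda)$ be the smallest maximizers of $f_i-\lambda g_i$ on $[0,N]$ and on $\{0,\ldots,N\}$, respectively. Both are nonincreasing in $\lambda$, and they differ by at most one. The *loss* of an integer value $x$ is

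$$\ell_i(x)=(f_i-\lambda g_i)(x_i^0)-(f_i-\lambda g_i)(x),$$

and the loss of an allocation is $\ell(x)=\sum_i\ell_i(x_i)$. Losses depend on the data only through the $\zeta_i$.

The budget $m$ is drawn uniformly from

$$I=\big[G(x^0(\max J)),\ G(x^0(\min J))\big].$$

Everett's multiplier $\lambda^*=\lambda^*(m)$ is the least $\lambda$ with $G(x^0(\lambda))\le m$. The phrases "in probability" and "with high probability" refer to the data and the budget together.

**Lemma 1:** The ratio $G(x^0(\lambda))/M$ converges in probability, uniformly on $J$, to a continuous strictly decreasing function $\mu(\lambda)$. Under A2 the convergence is also uniform on $(0,1]$, where $\mu(\lambda)=\frac12-\frac\lambda3$.

**Proof:** Under A1, the law of $(s_i,w_i)$, where $s_i=y_i/N$, does not depend on $N$. The law of large numbers gives the limit $\mu=E[w_is_i+\psi(s_i)]$, which is continuous in $\lambda$. Since $r>0$, the event $0<s_i<1$ has positive probability. On this event

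$$\frac{ds_i}{d\lambda}=-\frac{w_i+\psi'(s_i)}{h_\lambda(s_i)}<0, \tag{4}$$

so $\mu$ is strictly decreasing.

Under A2, $\mu=E[w_i;\,v_i>\lambda w_i]$. This equals $\frac12-\frac\lambda3$ for $\lambda\le1$ and $1/(6\lambda^2)$ for $\lambda\ge1$. In both cases monotonicity makes the convergence uniform. Q.E.D.

Two consequences will be used repeatedly. First, $|I|\ge cM$ with high probability, so a set of budgets of expected length $o(M)$ may be ignored. Second, $\lambda^*(m)-\lambda\to0$ in probability, uniformly over $m\in I$ and $\lambda\in J$ with $|m-G(x^0(\lambda))|\le CL$.

Under A1, define

$$h_*(\lambda)=\min\{h_\lambda(s):0\le s\le1,\ -\lambda\le b_\lambda(s)\le1\},\qquad \kappa(\lambda)=h_*(\lambda)\,r(\lambda). \tag{5}$$

Because $r>0$, the minimum is taken over an interval of positive length. This interval contains every $s_i$ and varies continuously with $\lambda$. Thus $\kappa$ is positive and continuous. Also $\kappa\le\int_0^1p_\lambda(b_\lambda)h_\lambda\,ds\le1$. Finally, put

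$$q(z)=\tfrac12\big(z^2-\operatorname{dist}(z,\mathbb Z)^2\big).$$

The function $q$ is continuous and strictly increasing on $[\frac12,\infty)$, and $q(z)=z-\frac12$ on $[\frac12,\frac32]$.

**Lemma 2:** Assume A1, and fix $\eta>0$.

(a) For bounded $|x-y_i|$, one has $N\ell_i(x)\ge h_\lambda(s_i)\,q(|x-y_i|)-o(1)$. Equality holds up to $o(1)$ if $0<s_i<1$.

(b) For any given bounded $a$, with high probability at least $cn$ indices satisfy $0<s_i<1$ and $h_\lambda(s_i)\le h_*+\eta$, and have a value $x\in\{0,\ldots,N\}$ with $a\le x-y_i\le a+\eta$.

(c) With high probability, every budget with $|m-G(x^0(\lambda))|\le CL$ has $\|\bar x-y(\lambda)\|_\infty\le\eta$.

**Proof:** Part (a) is Taylor's formula at $y_i$. The linear term vanishes if $y_i$ is interior. Otherwise $y_i=x_i^0$, and the linear term can only increase the loss.

On $\{0<s_i<1\}$ the pair $(s_i,w_i)$ has density $h_\lambda(s)\mathbf 1[0\le b_\lambda(s)+\lambda w\le1]$. This density is independent of $N$ and is continuous in $\lambda$ in the $L^1$ norm. Hence, on that event, the fractional part of $Ns_i$ is asymptotically uniform and independent of $(s_i,w_i)$. Part (b) follows from the law of large numbers.

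By (a), $x_i^0$ is the integer nearest $y_i$ with probability $1-o(1)$. The independent bounded variables

$$g_i(x_i^0)-g_i(y_i)=(w_i+\psi'(s_i))(x_i^0-y_i)+o(1)$$

therefore have mean $o(1)$. Since $L=o(n)$, the budgets in (c) satisfy $m-G(y(\lambda))=o(n)$ with high probability.

By Eq. 4, changing $\lambda$ by $\pm\eta/(CN)$ moves every $y_i$ by at most $\eta$, all in the same direction. With high probability it moves $G(y)$ by at least $cn$, because $cn$ indices have $w_i\ge c$ and $c\le s_i\le1-c$. Some intermediate multiplier thus gives $G(y)=m$, and for that multiplier $y=\bar x$. Q.E.D.

## III. INTEGER PROBLEM

Let $\Lambda=F(x^0)-\lambda G(x^0)$, so that $F=\Lambda+\lambda G-\ell$ on integer allocations. The Lagrangian bound at $\lambda$ exceeds the integer optimum by

$$\Gamma_\lambda(m)=\Lambda+\lambda m-F(x^*)=\min_{x:\,G(x)\le m}\big[\ell(x)+\lambda(m-G(x))\big]. \tag{6}$$

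The minimum is attained at $x^*$. The *gap* is $\Gamma(m)=\min_\lambda\Gamma_\lambda(m)=\Gamma_{\lambda^*}(m)$.

The $k$th unit of alternative $i$ has net return $\zeta_i-b_k$, where $b_k$ is the average of $b_\lambda$ over $[(k-1)/N,k/N]$. The cheapest change to $x_i^0$ therefore has loss

$$e_i=\min_k|\zeta_i-b_k|.$$

It leads to a neighbor $x_i^1=x_i^0\pm1$. Values other than $x_i^0$ and $x_i^1$ are called *remote*; there are none under A2. Under A1, $b_{k+1}-b_k\ge c/N$. Hence

$$\ell_i(x)\ge e_i+\frac{c(|x-x_i^0|-1)}N\quad(x\ne x_i^0),\qquad \ell_i(x)\ge\frac{c|x-x_i^0|}N\quad(x\text{ remote}). \tag{7}$$

Set

$$K=\frac{3L}{\pi^2},\qquad \tau=\tau(\lambda)=\frac{K}{Mr(\lambda)}. \tag{8}$$

Then $N\tau\to0$ and $\tau/\lambda\to0$. Under A2, Lemmas 3 through 7 also hold, with the same proofs and with absolute constants, for the varying interval $J=[L^{-2},1]$. This is needed in Section V.

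**Lemma 3:** There are $c>0$ and $\varepsilon_n\to0$ such that, for each $\lambda\in J$, the following hold with probability $1-O(e^{-\sqrt L})$.

R1: For every $s\ge0$, $\ \big|\#\{i:e_i\le s\tau\}-2sK\big|\le\varepsilon_n(1+s)^2L$.

R2: For each sign of $x_i^1-x_i^0$, at least $cL$ indices with that sign have $\tau\le e_i\le2\tau$, $\ p_\lambda(\zeta_i)\ge c$, and $w_i\ge c$.

R3: $\sum_ie^{-e_i/(2\tau)}/p_\lambda(\zeta_i)\le e^{2\sqrt L}$.

**Proof:** The count in R1 is binomial with mean at most $2s\tau M\le CsL$. Chernoff's bound at $s=1,2,4,\ldots$ shows that, except with probability $e^{-cL}$, the count is $O(sL)$ for all $s\ge1$. For a fixed tolerance $\varepsilon$, this gives R1 for all $s$ beyond a constant.

For fixed $s$, the intervals $[b_k-s\tau,b_k+s\tau]$ are eventually disjoint, and the mean is

$$2s\tau n\sum_kp_\lambda(b_k)+o(L)=2sK+o(L).$$

Chernoff's bound on a finite grid, with monotonicity in $s$, covers the remaining values of $s$. The failure probability is at most $e^{-c(\varepsilon)L}$ for large $n$. Now let $\varepsilon$ tend to zero slowly enough.

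A fixed proportion of the $b_k$ have $p_\lambda(b_k)$ bounded away from zero. So, for $c$ small enough, each count in R2 is binomial with mean at least $2cL$, and Chernoff's bound applies again.

The sum in R3 has expectation at most $n\sum_k\int e^{-|\zeta-b_k|/(2\tau)}d\zeta=4M\tau=O(L)$. Markov's inequality completes the proof. Q.E.D.

A multiplier satisfying R1, R2, and R3 is called *regular*. For $\tau/2\le T\le2\tau$, define a probability distribution on all integer allocations, feasible or not, by

$$\nu(x)=Z^{-1}e^{-\ell(x)/T}.$$

Its coordinates are independent. Write $t=E_\nu\ell$ and $\tilde m=E_\nu G$, and let $S=\ln Z+t/T$ be its entropy.

The following form of the Berry–Esseen theorem will be used.¹ Let $Y_i$ be independent centered vectors in dimension one or two whose sum has identity covariance. Then, on every convex set, the law of the sum differs from the standard normal law by at most $C\sum E|Y_i|^3$.

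**Lemma 4:** Let $\lambda$ be regular.

(a) $t/T=LT/(2\tau)+o(L)$, $\ S=LT/\tau+o(L)$, and $\tilde m=G(x^0)+O(L)$.

(b) Under $\nu$, the covariance matrix of $(G,\ell/T)$ has eigenvalues between $cL$ and $CL$. On rectangles, the law of this vector is within $CL^{-1/2}$ of the normal law with the same mean and covariance.

(c) For every $a$, $\ \nu(a\le\ell\le a+T)\le CL^{-1/2}$. This remains true conditionally on the value of any one coordinate.

**Proof:** By Eq. 7 and $NT\le CL/n$,

$$\sum_i\sum_{x\text{ remote}}\big(1+|x-x_i^0|+\ell_i(x)/T\big)^3e^{-\ell_i(x)/T}\le Cne^{-cn/L}=o(L).$$

Remote values therefore contribute $o(L)$ to $\ln Z$ and to the sums of moments below.

If a function $\chi$ and its derivative decay exponentially, integration by parts in R1 gives

$$\sum_i\chi(e_i/T)=2K\frac T\tau\int_0^\infty\chi(s)\,ds+o(L). \tag{9}$$

The functions $\ln(1+e^{-s})$ and $s/(1+e^s)$ both have integral $\pi^2/12$. Thus $\ln Z$ and $t/T$ both equal $LT/(2\tau)+o(L)$.

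The increments of $g_i$ are bounded. Taking $\chi(s)=(1+s)^3e^{-s}$ therefore shows that the first three absolute moments of the vectors $(g_i(x_i)-g_i(x_i^0),\ \ell_i(x_i)/T)$ sum to $O(L)$. This proves (a) and the upper bound on the covariance.

An index counted in R2 takes each of the values $x_i^0,x_i^1$ with probability at least $c$. Passing from the first to the second changes $(G,\ell/T)$ by a vector $(\pm a_i,a_i')$ with $a_i,a_i'\ge c$. Both signs occur $cL$ times. Given any unit vector, the changes of one of the two signs have inner product with it of absolute value at least $c$. The variance in every direction is thus at least $cL$, even if one coordinate is omitted. The Berry–Esseen theorem now gives (b) and (c). Q.E.D.

The entropy increases continuously with $T$. From now on, for regular $\lambda$, **choose $T$ so that $S=L$**. Then

$$T\sim\tau,\qquad t\sim\tfrac12L\tau,\qquad \nu(x)=M^{-1}e^{-(\ell(x)-t)/T}. \tag{10}$$

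Divide $J$ by equally spaced points $\lambda_j$, including its endpoints, with spacing of order $\sqrt L/M$. There are $O(M/\sqrt L)$ of them. Put $m_j=\tilde m(\lambda_j)$ if $\lambda_j$ is regular, and $m_j=G(x^0(\lambda_j))$ otherwise.

**Lemma 5:** There is a constant $C_0$ such that the *windows* $\{m:|m-m_j|\le C_0\sqrt L\}$ of the regular $\lambda_j$ cover $I$, apart from a set of expected length $O(ML^{-2})$.

**Proof:** Suppose that $\lambda_j$ and $\lambda_{j+1}$ are regular. Regarding $\lambda$ and $T$ as independent variables, one has

$$\partial_\lambda\tilde m=-\frac{\operatorname{Var}G}{T},\qquad \partial_\lambda S=-\frac{\operatorname{Cov}(G,\ell/T)}T,$$

$$\partial_{\ln T}\tilde m=\operatorname{Cov}(G,\ell/T),\qquad \partial_{\ln T}S=\operatorname{Var}(\ell/T).$$

First move from $\lambda_j$ to $\lambda_{j+1}$ with $T$ fixed. Each $e_i$ changes by $O(\sqrt L/M)=o(\tau)$, so the upper variance bounds of Lemma 4 persist along the way. Thus $\tilde m$ and $S$ change by $O(\sqrt L)$. Restoring $S=L$ at $\lambda_{j+1}$ then changes $\ln T$ by $O(L^{-1/2})$, and $\tilde m$ by another $O(\sqrt L)$. Hence $|m_j-m_{j+1}|\le C_0\sqrt L$.

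Without any regularity, $x_i^0$ changes between adjacent grid points by at most one, and only if $e_i(\lambda_j)\le C\sqrt L/M$. The number $H_j$ of such indices is binomial with mean $O(\sqrt L)$. By Lemma 4(a), $|m_j-m_{j+1}|\le C(H_j+L)$. The Cauchy–Schwarz inequality and Lemma 3 give

$$E\big[H_j+L;\ \lambda_j\text{ or }\lambda_{j+1}\text{ is not regular}\big]\le CLe^{-\sqrt L/2}. \tag{11}$$

The intervals between successive $m_j$ cover $I$ except for end pieces of length $O(L)$. Summing Eq. 11 over $j$ proves the lemma. Q.E.D.

The next lemma shows that allocations with loss only slightly above $t$ are numerous enough to fill almost every budget near $\tilde m$.

**Lemma 6:** There is a constant $W_0$ with the following property. Let $\lambda\in J$ and $W_0\le W\le\sqrt L$. Let $\beta$ be the length of

$$\{m:\ |m-\tilde m|\le2C_0\sqrt L,\ \ \Gamma_\lambda(m)>t+3WT\}$$

if $\lambda$ is regular, and let $\beta=0$ otherwise. Then $E\beta\le CW^{-4}\sqrt L$.

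**Proof:** Let $B=\{x:t+WT\le\ell(x)\le t+2WT\}$. By Lemma 4(c) and Eq. 10,

$$\nu(B)\le CW/\sqrt L,\qquad \max_{x\in B}\nu(x)\le e^{-W}/M. \tag{12}$$

Let $k_a$ be the uniform density on $[-a,a]$, and put

$$X_a(m)=\sum_{x\in B}\nu(x)\,k_a(m-G(x)).$$

Take $R=C_1\sqrt L/W$ and $W_0\ge C_1$, so that $R\le\sqrt L$. For $|m-\tilde m|\le3C_0\sqrt L$, the event $B\cap\{|G-m|\le R\}$ is a rectangle for $(G,\ell/T)$. It has area $2RW$ and lies within $O(\sqrt L)$ of the mean. Its normal probability is therefore at least $cRW/L=cC_1/\sqrt L$, with $c$ independent of $C_1$. Choose $C_1$ so that this is at least twice the error in Lemma 4(b). Then $X_R(m)\ge cW/L$ for all such $m$.

If $X_T(m-T)>0$, some $x\in B$ has $m-2T\le G(x)\le m$. Eq. 6 then gives $\Gamma_\lambda(m)\le t+3WT$, provided $W_0\ge2\max J$. So $X_T(m-T)=0$ on the set in the statement, and

$$\beta\le C(L/W)^2\,\|X_T-X_R\|_2^2.$$

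It remains to bound the expectation of the squared norm by $CW^{-2}L^{-3/2}$.

Condition on values of the $\zeta_i$ that satisfy R1, R3, and R2 without its requirement on $w_i$. This fixes $\nu$, $T$, and $B$. Eq. 12 still holds, since it involves only the losses. The $w_i$ are now independent and uniform on intervals of lengths $p_\lambda(\zeta_i)$. With $Q=(k_T-k_R)*(k_T-k_R)$,

$$\|X_T-X_R\|_2^2=\sum_{x,x'\in B}\nu(x)\nu(x')\,Q\big(G(x)-G(x')\big).$$

Since $T\le R$, one has $Q(0)\le C/T$, $\ \|Q\|_1\le4$, and $|\widehat Q(\xi)|\le(R\xi)^4$.

Call an index *active* if $\tau\le e_i\le2\tau$ and $p_\lambda(\zeta_i)\ge c$. There are at least $cL$ active indices, and two independent samples from $\nu$ differ at each of them with probability at least $c$. Hence, for some $c_1>0$, they differ at fewer than $c_1L$ active indices with probability at most $e^{-cL}$. The same is true if one index is omitted. The pairs $(x,x')$ fall into three classes.

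*Equal pairs.* By Eq. 12 and $MT\ge cL$, these contribute at most $CWe^{-W}L^{-3/2}$.

*Pairs differing at $c_1L$ or more active indices.* The difference $G(x)-G(x')$ is a constant plus $\sum w_i(x_i-x_i')$. Since $|\sin z/z|\le(1+z^2/3)^{-1/2}$, its characteristic function has modulus at most $(1+c\xi^2)^{-c_1L/2}$. Fourier inversion gives

$$\big|EQ(G(x)-G(x'))\big|\le CR^4\int\xi^4(1+c\xi^2)^{-c_1L/2}\,d\xi\le CR^4L^{-5/2}.$$

Multiplying by $\nu(B)^2$ gives a contribution of at most $CW^{-2}L^{-3/2}$.

*All other pairs.* If $x_i\ne x_i'$, the density of $G(x)-G(x')$ is at most $1/p_\lambda(\zeta_i)$, so $|EQ|\le4/p_\lambda(\zeta_i)$. By Eq. 7, two samples from $\nu$ differ at $i$ with probability at most $Ce^{-e_i/T}$. Independence of the coordinates and R3 bound the contribution by

$$Ce^{-cL}\sum_i\frac{e^{-e_i/T}}{p_\lambda(\zeta_i)}\le Ce^{-cL+2\sqrt L}.$$

Because $W\le\sqrt L$, each of the three contributions is $O(W^{-2}L^{-3/2})$. Q.E.D.

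Conversely, allocations that are rare under $\nu$ can serve only a few budgets. For any set $A$ of allocations, possibly depending on the data, write

$$\nu^*(A)=\sup_a\nu\big(A\cap\{a\le\ell\le a+T\}\big)\le\nu(A).$$

**Lemma 7:** Let $\lambda$ be regular and let $U$ be any real number. The budgets for which $x^*\in A$ and $\Gamma_\lambda(m)\le t+UT$ have total length at most $C\lambda^{-1}Le^U\nu^*(A)$.

**Proof:** By Eq. 6, a given $x$ is optimal for a set of such budgets of length at most $(t+UT-\ell(x))^+/\lambda$. By Eq. 10, the number of $x\in A$ with $kT\le t+UT-\ell(x)<(k+1)T$ is at most $Me^{U-k}\nu^*(A)$. Multiply by $(k+1)T/\lambda$, sum over $k\ge0$, and use $MT\le CL$. Q.E.D.

**Theorem 8:** Assume A1 or A2, let $J$ be fixed, and let $m$ be uniform on $I$. Evaluate $r$, $\tau$, $x^0$, and $e_i$ at $\lambda^*$. Then, in probability,

$$\Gamma(m)\sim\frac{3}{2\pi^2}\,\frac{L^2}{Mr}, \tag{13}$$

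and for each fixed $a\ge0$,

$$\#\{i:x_i^*\ne x_i^0,\ e_i\ge a\tau\}\sim\frac6{\pi^2}\,L\ln(1+e^{-a}). \tag{14}$$

**Proof:** Apply Lemmas 5 and 6 with $W=\sqrt L$. With high probability, $m$ lies in the window of a regular $\lambda_j$ and

$$\Gamma(m)\le\Gamma_{\lambda_j}(m)\le(\tfrac12+o(1))L\tau(\lambda_j).$$

By Lemmas 1 and 4(a), $\lambda_j-\lambda^*\to0$. This is the upper bound in Eq. 13.

Now choose $k$ with $\lambda_k<\lambda^*\le\lambda_{k+1}$. The budgets belonging to a given $k$ have length at most $CH_k$, so by Eq. 11, $\lambda_k$ is regular with high probability. By R1, $H_k$ is then $o(L)$.

Between $\lambda_k$ and $\lambda^*$, the function $\lambda\mapsto\Gamma_\lambda(m)$ has slope $m-G(x^0(\lambda))=o(L)$, and each $e_i$ moves by $o(\tau)$. Replacing $\lambda^*$ by $\lambda_k$ therefore changes the gap by $o(L\tau)$. By R1, it changes the count in Eq. 14 by $o(L)$. We may thus work at $\lambda_k$, where the upper bound reads $\Gamma_{\lambda_k}(m)\le t+o(L)T$.

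Apply Lemma 7 to the set of all allocations with $U=-\varepsilon L$, and sum over $k$. The budgets with $\Gamma_{\lambda_k}(m)\le t-\varepsilon LT$ have total length $o(M)$. This proves Eq. 13.

Under $\nu$, the count in Eq. 14 is a sum of independent indicators. As in Eq. 9, its mean is

$$2K\int_a^\infty\frac{ds}{1+e^s}+o(L)=2K\ln(1+e^{-a})+o(L).$$

The set $A$ on which it deviates from its mean by more than $\varepsilon L$ has $\nu(A)\le e^{-cL}$. Lemma 7 with $U=cL/2$, summed over $k$, shows that $x^*\notin A$ with high probability. Q.E.D.

## IV. RELATIONSHIP BETWEEN CONTINUOUS AND INTEGER SOLUTIONS

Theorem 8 counts the coordinates that move. Rounding is more delicate, because a single coordinate can spoil it. The relevant events have polynomially small probability under $\nu$, so Lemma 6 must now be used with bounded $W$.

**Theorem 9:** Assume A1, let $m$ be uniform on $I$, and suppose that

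$$\frac{(\ln N)(\ln n)}n\to\theta\in[0,\infty].$$

For finite $\theta$, let $D(\lambda)\ge\frac12$ be the solution of

$$q(D)=\frac{3\theta}{\pi^2\kappa(\lambda)}. \tag{15}$$

Then $\|x^*-\bar x\|_\infty-D(\lambda^*)\to0$ in probability. If $\theta=\infty$, then $\|x^*-\bar x\|_\infty\to\infty$ in probability.

**Proof:** Suppose first that $0<\theta<\infty$, and fix a small $\varepsilon>0$. Let $\lambda$ be a regular grid point, and write $D=D(\lambda)$ and $y=y(\lambda)$. By Eqs. 8, 10, and 15,

$$\frac{h_*}{NT}\sim\frac{\pi^2\kappa n}{3L}\sim\frac{\ln n}{q(D)}. \tag{16}$$

Let $A^+=\{x:\|x-y\|_\infty\ge D+\varepsilon\}$. On each side of $y_i$, Lemma 2(a) bounds the loss of the first integer at distance at least $D+\varepsilon$. Every further step adds at least $c/N$ to the loss, and $NT\to0$. Hence

$$\nu(|x_i-y_i|\ge D+\varepsilon)\le C\exp\Big(-\frac{h_*q(D+\varepsilon)-o(1)}{NT}\Big)\le n^{-1-c}.$$

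Sum over $i$, applying Lemma 4(c) conditionally on $x_i$. This gives $\nu^*(A^+)\le Cn^{-c}L^{-1/2}$.

Let $A^-=\{x:\|x-y\|_\infty<D-\varepsilon\}$. Choose $0<\eta\le\varepsilon/2$ so that

$$(h_*+\eta)\,q(D-\varepsilon/2)\le(1-\eta)\,h_*q(D)\quad\text{on }J.$$

Suppose that the conclusion of Lemma 2(b) holds with $a=D-\varepsilon$. By Lemma 2(a) and Eq. 16, each of the $cn$ indices it provides has $x_i-y_i\ge D-\varepsilon$ with $\nu$-probability at least $n^{-1+\eta/2}$. By independence, $\nu(A^-)\le\exp(-cn^{\eta/2})$. Since $L\le n$, the two bounds together give

$$\nu^*(A^+\cup A^-)=o(L^{-1/2}). \tag{17}$$

Now fix a large $W$. Lemmas 2, 5, and 6 show that, apart from a set of expected length $CMW^{-4}+o(M)$, every budget in $I$ lies in the window of a regular grid point at which the conclusions of Lemma 2 hold and $\Gamma_\lambda(m)\le t+3WT$. By Lemma 7 and Eq. 17, those among these budgets with $x^*\in A^+\cup A^-$ have total length at most

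$$C\frac M{\sqrt L}\cdot Le^{3W}\cdot o(L^{-1/2})=o(M).$$

For all the others, Lemma 2(c) gives $\big|\,\|x^*-\bar x\|_\infty-D\,\big|\le2\varepsilon$. Also $D-D(\lambda^*)\to0$ by Lemma 1. Letting $n\to\infty$ and then $W\to\infty$ proves this case.

If $\theta=0$, then $D=\frac12$ and $h_*/(NT\ln n)\to\infty$, so the bound for $A^+$ still holds. The set $A^-$ is empty, because by Lemma 2(b) some $y_i$ is within $\varepsilon$ of a half-integer.

If $\theta=\infty$, then $h_*/(NT)=o(\ln n)$, so the bound for $A^-$ holds with any fixed number in place of $D$. The rest of the argument is unchanged. Q.E.D.

Following McGill, call $x^*$ a *rounding* of $\bar x$ if every $x_i^*$ equals $\lfloor\bar x_i\rfloor$ or $\lfloor\bar x_i\rfloor+1$.

**Corollary 10:** Under the hypotheses of Theorem 9, the probability that $x^*$ is a rounding of $\bar x$ tends to one if $\theta<\pi^2\kappa/6$ throughout $J$. It tends to zero if $\theta>\pi^2\kappa/6$ throughout $J$.

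**Proof:** The optimum is a rounding if $\|x^*-\bar x\|_\infty<1$, and it is not if this distance exceeds $1$. Since $q(1)=\frac12$, Eq. 15 gives $D=1$ exactly when $\theta=\pi^2\kappa/6$. Q.E.D.

## V. EFFICIENT SOLUTIONS

Assumption A2 is in force in this section. An allocation is *efficient* if no other allocation has both smaller cost and larger return. Almost surely, distinct allocations have distinct costs and distinct returns, and the efficient allocations are exactly those that are optimal for some budget. Let $P_n$ be their number.

Let $z(m)$ be the optimum for budget $m>0$. For $u<F(\mathbf 1)$, let $\hat z(u)$ be the cheapest allocation with return at least $u$. Define

$$d(m,u)=\#\{i:z_i(m)=0,\ \hat z_i(u)=1\},$$

$$\Omega=\{(m,u):\ 0<m-G(\hat z(u))<1,\ \ 0<F(z(m))-u<1\}.$$

Every section of $\Omega$ at fixed $m$ has length at most one.

**Lemma 11:** With $\Omega$ and $d$ formed from $n$ alternatives,

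$$EP_{n+1}=1+(n+1)\,E\iint_\Omega\frac{dm\,du}{1+d(m,u)}. \tag{18}$$

**Proof:** List the efficient allocations for $n+1$ alternatives in order of cost. At each step of the list some number $k\ge1$ of coordinates change from $0$ to $1$. Charge $1/k$ to each of them. The total charge is $P_{n+1}-1$, and by symmetry every coordinate has the same expected charge.

Fix the first $n$ alternatives. Let their efficient allocations be $z^0,\ldots,z^{P_n-1}$, with increasing costs $G_a$ and returns $F_a$. Put $G_{P_n}=\infty$ and $F_{-1}=-\infty$. Let the last alternative have return $v$ and cost $w$. A step at which it is charged has the form $(z^a,0)\to(z^b,1)$.

Two allocations, the second having larger cost and larger return, are consecutive in the list exactly when no allocation costs less than the second and returns more than the first. Test this separately on allocations with last coordinate $0$ and with last coordinate $1$. It follows that the step occurs exactly when

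$$G_a<G_b+w<G_{a+1},\qquad F_{b-1}<F_a-v<F_b.$$

Substitute $m=G_b+w$ and $u=F_a-v$. The Jacobian has absolute value one, and the displayed conditions become $z(m)=z^a$ and $\hat z(u)=z^b$. The conditions $0<v,w<1$ become $(m,u)\in\Omega$. The charge is $1/(1+d)$. Summing over $a$ and $b$ gives Eq. 18. Q.E.D.

**Theorem 12:** Under A2,

$$EP_n\sim\frac{\pi^2}9\,\frac{n^2}{\ln n}.$$

**Proof:** It will be shown that $\Omega$ has expected area asymptotic to $n/3$, and that $d$ is close to $K$ on nearly all of it. The integrand in Eq. 18 is at most one, so sets of expected area $o(n/L)$ may be discarded.

*Step 1: reduction to $\lambda\le1$.* Interchange each $v_i$ with $w_i$, replace $x$ by $\mathbf 1-x$, and replace $(m,u)$ by $(F(\mathbf 1)-u,\ G(\mathbf 1)-m)$. This preserves the law of the data, the region $\Omega$, and the function $d$.

Let $m^\circ$ and $u^\circ$ be the cost and return of the efficient allocation $x^0(1)$. The symmetry exchanges $\Omega^+=\Omega\cap\{m>m^\circ\}$ with $\Omega\cap\{u<u^\circ\}$. These two sets cover $\Omega$ up to a null set, because $m<m^\circ$ implies $u<F(z(m))<u^\circ$. On their intersection $m<m^\circ+1$ and $u>u^\circ-1$, so it has area at most one. The expected integral over $\Omega$ is therefore twice that over $\Omega^+$, up to $O(1)$.

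Take $J=[L^{-2},1]$, so that $I$ begins at $m^\circ$. The budgets between $\max I$ and $G(\mathbf 1)+1$ have expected length $O(n/L^2)$, and they are discarded.

*Step 2: removal of bad budgets.* Apply Lemma 6 with $W=\sqrt L$. At a regular grid point $\lambda=\lambda_j$, put $\gamma=t+3\sqrt L\,T$. Then $\gamma=O(L^2/n)$ and $\gamma/\lambda\to0$. Call a budget *good* for $j$ if $\Gamma_\lambda(m)\le\gamma$, and *bad* otherwise. The length $\beta_j$ of the bad budgets in the doubled window satisfies $E\beta_j\le CL^{-3/2}$.

Retain the regular grid points with $\beta_j<1$. By Lemma 5 and Markov's inequality, their windows cover $I$ except for expected length $O(nL^{-3/2})$. Discard the uncovered budgets, and assign each covered budget to the first retained $j=j(m)$ whose window contains it.

Since $E\sum_j\beta_j=O(n/L^2)$, an area $O(\beta_j)$ may be discarded for each $j$. In particular, we may suppose that $m$ is good for $j(m)$.

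*Step 3: the shape of $\Omega^+$.* Fix such an $m$, and let $\lambda=\lambda_{j(m)}$. Write $v=F(z(m))-u$ and $w=m-G(\hat z(u))$.

Because $\beta_j<1$, there is a good budget in $[m-2,m-1]$. By Eq. 6, its optimum returns at least $F(z(m))-2\lambda-\gamma$. Thus $v>2\lambda+\gamma$ forces $w\ge1$, and only $0<v\le2\lambda+\gamma$ need be considered.

For these values of $v$, the budget

$$m'=\frac{u-\Lambda+\gamma}\lambda=m+\frac{\gamma-\Gamma_\lambda(m)-v}\lambda$$

is within $3$ of $m$. The pairs $(m,u)$ for which $m'$ is bad have area at most $6\beta_j$, and they are discarded. For the others, $F(z(m'))\ge\Lambda+\lambda m'-\gamma=u$, so $G(\hat z(u))\le m'$. Writing $\hat z=\hat z(u)$, we obtain

$$u\le F(\hat z)\le F(\hat z)+\ell(\hat z)=\Lambda+\lambda G(\hat z)\le u+\gamma. \tag{19}$$

Eqs. 6 and 19 give $|\lambda w-v|\le\gamma$. Hence membership in $\Omega$ is equivalent to $0<v<\lambda$, unless $v$ is within $\gamma$ of $0$ or $\lambda$. These exceptions have total area $O(n\gamma)=O(L^2)$.

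By Lemmas 1 and 4(a), $\lambda_{j(m)}=3(\frac12-\frac mn)+o(1)$ uniformly, in probability. By bounded convergence, the expected area remaining in $\Omega^+$ is

$$\int_{n/6}^{n/2}3\Big(\frac12-\frac mn\Big)\,dm+o(n)=\frac n6+o(n).$$

*Step 4: the value of $d$.* For two independent samples $x,x'$ from $\nu$, the number of indices with $x_i=0$ and $x_i'=1$ is a sum of independent indicators. By Eq. 9, its mean is

$$2K\int_0^\infty\frac{e^s}{(1+e^s)^2}\,ds+o(L)=K+o(L).$$

For fixed $\varepsilon>0$, it differs from $K$ by more than $\varepsilon K$ with probability at most $e^{-cL}$.

At each remaining point $(m,u)$, both $z(m)$ and $\hat z(u)$ have loss at most $\gamma$, by Eqs. 6 and 19. By Eq. 10, every allocation with such a loss has $\nu$-probability at least $e^{-3\sqrt L}/n$. For each $j$ there are thus at most $n^2e^{6\sqrt L-cL}$ possible pairs $(z,\hat z)$ with $|d-K|>\varepsilon K$.

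A given pair confines $m$ to an interval of length $\gamma/\lambda$, and $u$ to an interval of length $\gamma$. It therefore accounts for area at most $\gamma^2/\lambda=O(L^6/n^2)$. Summing over the pairs and over $j$ gives area $o(n/L)$, which is discarded.

On what remains, $|d-K|\le\varepsilon K$. Since $\varepsilon$ is arbitrary, Eq. 18 gives

$$EP_{n+1}\sim n\cdot2\cdot\frac n6\cdot\frac1K=\frac{\pi^2n^2}{9\ln n}.$$

Q.E.D.

## VI. EXAMPLES

Consider first

$$f_i(x)=(4+v_i)x-\frac{2x^2}N,\qquad g_i(x)=(1+w_i)x,\qquad J=[1,2].$$

The returns are translates of one parabola, so they satisfy McGill's condition. Only the unequal unit costs place the problem outside his theorem. Here $h_\lambda=4$, $r=\frac14$, and $\kappa=1$. For $\theta\le\pi^2/3$, Theorem 9 becomes

$$\|x^*-\bar x\|_\infty\to\frac12+\frac{3\theta}{\pi^2}.$$

For almost all budgets in $I$, some rounding thus remains optimal until $\ln N$ reaches about $(\pi^2/6)\,n/\ln n$.

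The optimal rounding does not follow the fractional parts exactly. If $\delta_i$ is the distance of the fractional part of $y_i(\lambda^*)$ from $\frac12$, then $e_i=4\delta_i/N$. Eq. 14 and R1 say that, on the scale $\delta\asymp L/n$, the proportion of variables with $\delta_i\approx\delta$ that are not sent to the nearest integer is

$$\frac1{1+\exp\big(\pi^2n\delta/(3L)\big)}.$$

Strictly convex costs are illustrated by $\phi(s)=2s-s^2$, $\ \psi(s)=s^2$, and $J=[\frac12,2]$. Again $\kappa=1$, and the threshold is the same.

For returns with an exponential term of the kind used in targeting models, take $\phi(s)=3(1-e^{-2s})$, $\ \psi(s)=2s$, and $J=[1,2]$. Then $h_\lambda=2(2\lambda-b_\lambda)$, and

$$\kappa(\lambda)=E\,\frac{2\lambda-1}{2\lambda-v_i+\lambda w_i},\qquad\kappa(1)=\ln\frac{27}{16}.$$

The uneven curvature lowers the threshold, since the alternatives of least curvature are the first to move by more than one unit.

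Finally, consider the zero-one knapsack problem. For a budget drawn uniformly from $[n/6,n/2]$, Lemma 1 and Theorem 8, applied with $J=[\varepsilon,1]$ and then $\varepsilon\to0$, give two conclusions in probability. The linear programming bound exceeds the optimum by an amount asymptotic to

$$\frac3{2\pi^2}\,\frac{(\ln n)^2}n,$$

and the optimum differs from Everett's solution in a number of items asymptotic to $(6\ln2/\pi^2)\ln n$.

The algorithm of Nemhauser and Ullmann¹ solves the knapsack problem for all budgets by forming the list of efficient allocations of the first $k$ items, for $k=1,\ldots,n$. Its number of arithmetic operations is proportional to the total length of these lists. By Theorem 12, the expected total length is

$$\sum_{k=1}^nEP_k\sim\frac{\pi^2}{27}\,\frac{n^3}{\ln n}.$$

---

Note to Section III: 1. V. Bentkus, "A Lyapunov-Type Bound in $\mathbb R^d$," *Theory of Probability and Its Applications*, 49 (2005).

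Note to Section VI: 1. G. L. Nemhauser and Z. Ullmann, "Discrete Dynamic Programming and Capital Allocation," *Management Science*, 15 (1969).
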